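# OPTIMAL HEDGING POINTS AND UNIVERSAL SAMPLE DERIVATIVE LAWS FOR MAKE-TO-STOCK FLUID SYSTEMS WITH LARGE BACKLOG COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a two-machine Make-To-Stock fluid system operated at its optimal hedging points, and ask what the sample derivative with respect to the work-in-process capacity looks like during a stockout. We assume that the rates are driven by a finite Markov chain, that both machines outpace demand on average, and that each is at times slower than both the demand and the other machine. As the backlog cost tends to infinity, the conditional law of the derivative converges. The limit depends only on the ratio of the two holding costs and on which machine, if either, has the heavier shortfall tail. Except in one boundary case, we also determine both optimal hedging points to within o(1). When the downstream machine has the heavier tail, the limit is Poisson, the optimal work-in-process capacity grows like the iterated logarithm of the backlog cost, and it is characterized by a new distribution-free critical fractile.

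## 1. INTRODUCTION

This paper concerns the Make-To-Stock system of Panayiotou et al. (2002) and Panayiotou and Cassandras (2004). An upstream machine $M2$ feeds a work-in-process buffer $W$, and a downstream machine $M1$ moves fluid from $W$ to a finished goods buffer $F$. The capacities $\theta_W,\theta_F$ are chosen to balance holding costs $c_W,c_F$ against a backlog cost $c_D$. Those authors use Infinitesimal Perturbation Analysis (IPA) to compute sample derivatives such as $N=\partial x/\partial\theta_W$, where $x$ is the content of $F$, so that the optimum can be sought numerically.

We ask what $N$ looks like once the optimum has been reached. For $\theta_F$, optimality has a familiar signature that does not depend on the input distributions: the stockout probability is $c_F/(c_F+c_D)$. We show that $\theta_W$ has such a signature too, in the limit $c_D\to\infty$.

Let $\beta=c_W/c_F$, and let $\eta_k$ be the exponential decay rate of the shortfall that machine $k$ would accumulate if it faced the demand alone. For Markov-modulated rates satisfying A1–A3 below, we obtain the following steady-state picture, where $\kappa$ is an exponent defined in Section 3.

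| Case | Optimal $\theta_W$, leading order | Limit law of $N$ given a stockout |
|---|---|---|
| $\eta_1<\eta_2$ | $\kappa^{-1}\log\log c_D$ | Poisson$(\beta)$ |
| $\eta_1=\eta_2$ | $2\eta_1^{-1}\log\log c_D$ | mass $\dfrac{\xi_*^{2n}}{(2n)!\cosh\xi_*}$ at $n$, where $\xi_*\tanh\xi_*=2\beta$ |
| $\eta_1>\eta_2$, $\beta>1$ | $\kappa^{-1}\log\log c_D$ | $1+$Poisson$(\beta-1)$ |
| $\eta_1>\eta_2$, $\beta<1$ | $(\eta_2^{-1}-\eta_1^{-1})\log c_D$ | Bernoulli$(\beta)$ |

In these four cases Theorem 3 gives both hedging points and the minimal cost to within $o(1)$. It also covers every local minimizer that stays away from the stability boundary. In the remaining case, $\eta_1>\eta_2$ and $\beta=1$, we obtain the limit law and the sum $\theta_F+\theta_W$. No rates of convergence are claimed.

Theorem 4 turns the limit law into a tuning rule. For instance, when $\eta_1<\eta_2$, the fraction of stockout time in which $M1$ has not been starved since $F$ was last full should be $e^{-c_W/c_F}$.

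The closest earlier work concerns base-stock policies at high service levels. Glasserman (1997) found asymptotically exact optimal levels for one capacitated stage, and partial characterizations for several stages. Paschalidis and Liu (2003) set multistage levels from large deviations exponents, and Paschalidis et al. (2004) combined such exponents with perturbation analysis. Kroese et al. (2004) studied the limit of the decay rate in a tandem Jackson network as one buffer grows. Our problem requires the stockout probability with its constant when both buffers grow together (Theorems 1 and 2). To our knowledge these joint asymptotics, the resulting hedging points and the limit laws are new.

Several tools are known. Path representations like Lemma 1 belong to the max-plus theory of Baccelli et al. (1992); see Xie (2002) for evolution equations and concavity in fluid systems. Our decomposition into phases is related to that of Neveu and Pitman (1989). Lemma 3 is a version of the exponential law for overflow times (Iglehart (1972), Asmussen (1994)). We prove the forms that we need.

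## 2. MODEL

Machine $k$ has maximum rate $\mu_k(t)$ and actual rate $\gamma_k(t)\le\mu_k(t)$, and the demand rate is $\rho(t)$. Buffer $F$ contains $x(t)\le\theta_F$, where negative values are backlog, and $W$ contains $y(t)\in[0,\theta_W]$. Each machine works as fast as these constraints allow.

We abbreviate $r=\theta_F\ge0$ and $\theta=\theta_W>0$, and use the shortfalls
$$z=r-x,\qquad \bar z=z+\theta-y .$$
The dynamics become
$$\dot z=\rho-\gamma_1,\qquad \dot{\bar z}=\rho-\gamma_2,\qquad (\bar z-\theta)^+\le z\le\bar z. \tag{1}$$
Here $\gamma_1=\mu_1$ unless $z=(\bar z-\theta)^+$, that is, unless $F$ is full or $W$ is empty. Likewise $\gamma_2=\mu_2$ unless $\bar z=z$, that is, unless $W$ is full. The shortfalls do not depend on $r$.

Start the system at time $-t$ with both buffers full and let $t\to\infty$. By Lemma 1, the shortfalls at time $0$ increase to limits, again written $z,\bar z$. Put $\theta_c=\inf\{\theta:\mathbb Ez<\infty\}$. For stationary rates the long-run average cost is
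$$J(r,\theta)=\mathbb E\big[c_F(r-z)^++c_W(\theta-\bar z+z)+c_D(z-r)^+\big],$$
and $J=\infty$ when $\mathbb Ez=\infty$. We fix $c_F,c_W>0$ and let $L=\log(1+c_D/c_F)\to\infty$. Then
$$J/c_F=\Phi_L(r,\theta)-B(\theta), \tag{2}$$
where
$$\Phi_L=r+\beta\theta+e^L\,\mathbb E(z-r)^+,\qquad B=\mathbb Ez+\beta\,\mathbb E(\bar z-z)\ge0 .$$

A stockout is the event $\{z>r\}$. The sample derivative of interest is the right derivative
$$N=\frac{\partial^+x}{\partial\theta_W}=-\frac{\partial^+z}{\partial\theta}.$$

## 3. PERTURBATION ANALYSIS FOR LARGE BACKLOG COSTS

We first evaluate the joint law of $z$ and $N$ for large $r$ and $\theta$, and then optimize.

**Assumptions:**

**A1:** The nonnegative rates $\rho,\mu_1,\mu_2$ are functions of a stationary, irreducible, finite continuous-time Markov chain.

**A2:** $\mathbb E\rho<\min\{\mathbb E\mu_1,\mathbb E\mu_2\}$.

**A3:** For $k=1,2$ there is a state $i_k$ in which $\mu_k<\min\{\rho,\mu_{3-k}\}$.

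These are in force throughout. The three rates may be dependent. A3 holds, for example, for independent on/off machines with constant positive demand.

Let $I_t$ be the time-reversed chain, with generator $G$ and stationary law $\pi$, and put $f_k=\rho-\mu_k$. For a function $f$ on the states, let $\Lambda(f)$ be the Perron eigenvalue of $G+\operatorname{diag}f$. It is convex in $f$, and strictly convex in every nonconstant direction.

By A2 and A3, the equation $\Lambda(\eta_kf_k)=0$ has a unique root $\eta_k>0$. Put $\eta=\min\{\eta_1,\eta_2\}$. The function
$$a\mapsto\Lambda\big((\eta-a)f_1+af_2\big)$$
is strictly convex and tends to $\infty$ in both directions. It is nonpositive at $0$ and at $\eta$, and vanishes at one or both of them. Let $\kappa$ be the distance between its two zeros. Then $\kappa=\eta$ if $\eta_1=\eta_2$, and $\kappa>\eta$ otherwise.

### 3.1 Preliminary Results

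The letters $C,c$ denote positive constants independent of $r,\theta,L$. We use three standard facts about a functional $Y(t)=\int_0^tf(I_u)\,du$ (see Asmussen (2003)).

**(F1)** Let $h$ be the positive right eigenvector for $\Lambda(f)$. Then
$$e^{Y(t)-\Lambda(f)t}\,h(I_t)/h(I_0)$$
is the likelihood ratio of another irreducible chain, the *tilt by $f$*. This remains true at a stopping time, on the event that it is finite. In particular $\mathbb E_ie^{Y(t)}\le Ce^{\Lambda(f)t}$. Under the tilt, $\Lambda$ is replaced by $\Lambda(f+\cdot)-\Lambda(f)$, and mean rates are directional derivatives of $\Lambda$ at $f$.

**(F2)** If $Y$ has mean rate $v$ and $\varepsilon>0$, then $\sup_t(|Y(t)-vt|-\varepsilon t)$ has an exponential tail.

**(F3)** Let $v>0$, and let $P_a(i,\cdot)$ be the law of the state in which $Y$ first exceeds $a$. As $a\to\infty$ it converges to a law $\omega$ that does not depend on $i$, and $\omega P_a=\omega$. Indeed, the $P_a$ form a semigroup of stochastic matrices, and $P_1$ has a positive column.

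Let $Q^k$ be the tilt by $\eta_kf_k$, with eigenvector $h_k$. Let $v_k>0$ be the mean of $f_k$ under $Q^k$. With $\omega_1$ the law in (F3) for $f_1$ under $Q^1$, put
$$K_1=\pi(h_1)\,\omega_1(1/h_1).$$

*3.1.1. Sample Path Decomposition.* Write
$$X_k(s,t)=\int_s^tf_k(I_u)\,du,\qquad X_k(t)=X_k(0,t),\qquad Y_k=X_{3-k}-X_k .$$

A *schedule* divides $[0,t]$ into finitely many, possibly degenerate, intervals and assigns them alternately to machines 1 and 2. Its value is the sum of the corresponding increments of $X_1$ and $X_2$, less a charge $\theta$ for each machine-2 interval. Let $V(t)$ be the best value. Let $\bar V(t)$ be the best value when an opening machine-2 interval is free. Both are Lipschitz, uniformly in $\theta$. Joining and cutting schedules gives
$$V(t)+V^{(t)}(u)\le V(t+u)\le V(t)+\bar V^{(t)}(u), \tag{3}$$
where the superscript shifts time by $t$.

Let
$$R_1=Y_1-\ell_1+\ell_2\in[0,\theta],\qquad R_2=\theta-R_1$$
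be the two-sided reflection of $Y_1$. The nondecreasing regulator $\ell_k$ starts at $0$ and grows only when $R_k=\theta$.

Set $\tau_0=0$. Let $\tau_{m+1}$ be the first time after $\tau_m$ at which $\ell_1$ starts to grow if $m$ is even, or $\ell_2$ starts to grow if $m$ is odd. The *phase* $[\tau_m,\tau_{m+1})$ has type 1 for even $m$ and type 2 for odd $m$.

During a phase of type $k$, $R_k$ is the one-sided reflection of $Y_k$, started at $0$. The phase ends when that reflection would exceed $\theta$. Let $n(t)$ count the type 2 phases begun strictly before $t$.

**Lemma 1.** We have $z=\sup_tV(t)$ and $\bar z=\sup_t\bar V(t)$. In particular both are convex and nonincreasing in $\theta$. Moreover
$$V=X_1+\ell_1=X_2+\ell_2+R_2-\theta . \tag{4}$$
If $\theta>\theta_c$, then almost surely $V$ has a first maximizer $t^*$, and $N=n(t^*)$. Also, $N=0$ exactly when $M1$ has lost no production to starvation since $F$ was last full.

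*Proof.* Start the system at time $-t$. By (1),
$$\dot z\ge f_1,\qquad \dot{\bar z}\ge f_2,\qquad z\ge\bar z-\theta,\qquad \bar z\ge z\ge0 .$$
Chaining these inequalities backwards along any schedule gives $z(0)\ge\max_{u\le t}V(u)$.

For equality, follow $z$ backwards until $z=0$, and stop, or until $z=\bar z-\theta$. In the second case follow $\bar z$ backwards until $\bar z=z$, and repeat. Every inequality used is an equality. The procedure ends because crossing $W$ takes time at least $c\theta$. The argument for $\bar z$ is the same. Now let $t\to\infty$.

For any interval $[a,b]$,
$$Y_1(a,b)-\theta=\ell_1(a,b)-\ell_2(a,b)-\big(\theta-R_1(b)+R_1(a)\big)\le\ell_1(a,b).$$
Hence a schedule has value at most $X_1(t)+\ell_1(t)$. Equality requires its machine-2 intervals to carry all the growth of $\ell_1$ and none of $\ell_2$, which takes at least $n(t)$ intervals.

Equality is attained with one interval for each type 2 phase begun before $t$. It runs from the last zero of $R_1$ before the phase to the last time in the phase, up to $t$, at which $R_1=\theta$. This proves (4), and shows that $n(t)$ is the least number of charges in an optimal schedule.

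Let $Z_n$ be the best value before charges among schedules of any length with $n$ machine-2 intervals. It is attained, by A2 and the law of large numbers, and $z=\sup_n(Z_n-n\theta)$. If $\theta>\theta_c$, then $z$ is finite at a smaller capacity, so only finitely many $n$ matter near $\theta$. Thus $t^*$ exists and $N$ is the least maximizing $n$. Since $n(\cdot)$ is nondecreasing, $N=n(t^*)$.

The supremum for $\bar z$ is attained for the same reason. So on any bounded interval, the stationary trajectory agrees with one started sufficiently early. Finally, in forward time,
$$z(0)=z(-u)+X_1(u)+\int_{-u}^0(\mu_1-\gamma_1)\,dt .$$
We have $N=0$ exactly when $z(0)=X_1(u)$ for some $u$. This says that $F$ was full at time $-u$ and $M1$ has run at its maximum rate since then. ∎

Put $T=\inf\{t:V(t)>r\}$, so that $\{z>r\}=\{T<\infty\}$.

**Lemma 2.** There are $\alpha>0$ and a finite $\theta_0>\theta_c$ such that, for $\theta\ge\theta_0$ and $r,b\ge0$,
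$$\mathbb P(z>r+b)\le Ce^{-\alpha b}\,\mathbb P(z>r), \tag{5}$$
$$\mathbb P(t^*>T+b\mid\mathcal F_T)\le Ce^{-cb}\quad\text{on }\{T<\infty\}. \tag{6}$$

*Proof.* Take $0<\alpha<\eta$, so that $\Lambda(\alpha f_k)\le-2c$ for both $k$. For integer $t$, round the switching times of a schedule to integers. This changes its value by at most $C$ per switch.

There are at most $2\binom{t+m}{m}$ rounded schedules with $m$ switches, and each pays at least $\lfloor m/2\rfloor$ charges. By (F1),
$$\mathbb E_ie^{\alpha\bar V(t)}\le e^{-2ct}\sum_{m\ge0}\binom{t+m}{m}C^{m+1}e^{-\alpha\theta\lfloor m/2\rfloor}.$$
Given $\varepsilon>0$, for large $\theta$ we have $C^me^{-\alpha\theta\lfloor m/2\rfloor}\le\varepsilon^m$ for all $m\ge2$. Since $\sum_m\binom{t+m}{m}\varepsilon^m=(1-\varepsilon)^{-t-1}$, a small $\varepsilon$ gives the bound $Ce^{-ct}$.

Summing over integer times yields
$$\mathbb P_i\Big(\sup_{t\ge b}\bar V(t)\ge a\Big)\le Ce^{-\alpha a-cb}.$$
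In particular $\theta_c<\infty$. Applying (3) at time $T$ gives both claims. ∎

*3.1.2. Phase Lengths and Level Crossings.* In the next two lemmas $k$ satisfies $\eta_k=\eta$, and we work under $Q=Q^k$. By the definition of $\kappa$, the functional $Y=Y_k$ has negative mean rate, and
$$E_ie^{pY(t)}\le C_pe^{-c_pt}\quad(0<p<\kappa),\qquad Q_i(\sup Y>a)\le Ce^{-\kappa a}. \tag{7}$$
Let $R$ be the one-sided reflection of $Y$. When $R(0)=0$, let $\tau$ be the first time that $R$ exceeds $\theta$.

**Lemma 3.** There are $\lambda_k>0$ and a law $\nu_k$ such that, as $\theta\to\infty$,
$$Q_i(\tau\le t,\ I_\tau=j)=(\nu_k(j)+o(1))\big(1-\exp(-\lambda_kte^{-\kappa\theta})\big),$$
uniformly in $i,j$ and $t\ge\theta^2$. If $I_0$ has law $\nu_k$, then $\sup Y$ is exponential with rate $\kappa$.

*Proof.* Cut the path into *pieces* at the times when $-Y$ first exceeds $1,2,\dots$. At these times $R=0$.

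Let $Q'$ be the further tilt by $\kappa(f_{3-k}-f_k)$, with eigenvector $g$. Under $Q'$ the mean rate of $Y$ is positive. Let $\omega'$ be the corresponding law in (F3), and put $m(t)=-\min_{s\le t}Y(s)$.

Since $Y(\tau)=\theta-m(\tau)$, the probability that $\tau$ falls in the first piece with $I_\tau=j$ is
$$e^{-\kappa\theta}\,\frac{g(i)}{g(j)}\,E'_i\big[e^{\kappa m(\tau)};\ m(\tau)\le1,\ I_\tau=j\big].$$
Under $Q'$ the function $m$ is eventually constant. By (F3), applied after a large fixed time, this probability equals $e^{-\kappa\theta}(c_i\nu_k(j)+o(1))$, where $c_i>0$ and $\nu_k\propto\omega'/g$.

Each piece ends in state $i_k$ with probability bounded below. Group the pieces into cycles between such endings. After an initial delay, the cycles are independent and identically distributed. Their durations, and the delay, have exponential tails.

Let $p_j$ be the probability that $R$ exceeds $\theta$ in a given cycle and first does so in state $j$. Summing over the pieces of the cycle, dominated convergence gives $e^{\kappa\theta}p_j\to c'\nu_k(j)$ for some $c'>0$. An exceedance during the delay has probability $O(e^{-\kappa\theta})$.

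With $p=\sum_jp_j$, the first $n$ cycles contain an exceedance, and the first of these is in state $j$, with probability
$$(p_j/p)\big(1-(1-p)^n\big).$$
Let $\bar t$ be the mean cycle length. Outside probability $Ce^{-ct}$, the number of cycles by time $t$ lies between $(1-\varepsilon)t/\bar t$ and $(1+\varepsilon)t/\bar t$. For $t\ge\theta^2$, both error probabilities are $o(\theta^2e^{-\kappa\theta})$. Letting $\varepsilon\to0$ proves the first claim, with $\lambda_k=c'/\bar t$.

For the second claim, the invariance of $\omega'$ gives
$$Q_{\nu_k}(\sup Y>a)=e^{-\kappa a}\sum_{i,j}\nu_k(i)\,g(i)\,P'_a(i,j)/g(j)=e^{-\kappa a}.\qquad∎$$

**Lemma 4.** Let $k=2$, and let $T_a$ be the first time that $U=X_2+R-R(0)$ exceeds $a$. As $a\to\infty$, the pair $(I,R)(T_a)$ converges in law. The limit does not depend on $(I_0,R(0))$, and the convergence is uniform for bounded $R(0)$.

*Proof.* The reflections started from $R(0)$ and from $0$ merge once $-Y$ reaches $R(0)$. After that their processes $U$ differ by the constant $R(0)$. So it suffices to prove convergence, to a limit not depending on $I_0$, when $R(0)=0$.

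Put $D(t)=\max_{s\le t}U(s)-U(t)$. Then
$$R(s)=\max_{u\le s}Y(u,s),\qquad D(t)\le\max_{s\le t}\big(R(s)-X_2(s,t)\big).$$
Both $Y$ and $-X_2$ have negative mean rate. Summing (F1) over integer times therefore bounds a small exponential moment of $R(t)$ and of $D(t)$, uniformly in $t$. Nonzero initial values of $R$ and $D$ only add terms that vanish as $t\to\infty$.

From bounded values of $(R,D)$, a sufficiently long stay in $i_2$ brings both to $0$, because $f_2(i_2)>\max\{f_1(i_2),0\}$. Hence the Markov process $(I,R,D)$ satisfies
$$\liminf_{t\to\infty}Q\big((I,R,D)(t)=(i_2,0,0)\big)\ge c$$
from every starting point. It therefore enters this state almost surely, and its mean return time is finite.

Each entrance is a time $T_a$, at which the process $a\mapsto(I,R)(T_a)$ regenerates. The cycle lengths in $a$ have finite mean because $U$ is Lipschitz. They are absolutely continuous because each begins with an exponential stay in $i_2$. A regenerative process with these two properties converges in total variation (Asmussen (2003), Chapter VI). ∎

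### 3.2 Stockout Asymptotics

We now evaluate $\mathbb E[\zeta^N;z>r]$ for $\zeta\in[0,1]$.

*3.2.1. Evaluation when $\eta_1\ne\eta_2$.* Let $\eta_k=\eta$, and drop the index $k$ from $Q,X,Y,\ell,R,h,v,\lambda$. Here $R$ is again the two-sided reflection. Put
$$\delta=k-1,\qquad \hat r=r+\delta\theta,\qquad K_0=\frac{\lambda\kappa}{v(\kappa-\eta)},\qquad \xi=K_0\,\hat r\,e^{-\kappa\theta}. \tag{8}$$
We let $r,\theta\to\infty$ in such a way that
$$\xi\text{ is bounded and, if }k=2,\quad\eta_1r-\eta_2\hat r\text{ is bounded below.} \tag{9}$$
Passing to subsequences, we may assume that $\xi\to\xi_\infty$.

Call phases of type $k$ *slow* and the others *fast*. The regulator $\ell$ grows only in fast phases, where its gain is the running maximum of the increment of $Y$.

Let $\mathcal E=\{T<\infty\}$ if $k=1$, and $\mathcal E=\{\tau_1\le T<\infty\}$ if $k=2$. By (4), $V+\delta\theta=X+\ell+\delta R$. Hence
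$$\mathbb E[\zeta^{n(T)};\mathcal E]=e^{-\eta\hat r}E_Q[\zeta^{n(T)}\Gamma;\mathcal E],\qquad \Gamma=\frac{h(I_0)}{h(I_T)}\,e^{\eta(\ell(T)+\delta R(T))}. \tag{10}$$

*Step 1: uniform integrability.* Let $S$ be the first time that $X$ exceeds $\hat r$, so that $T\le S$. Fix $0<p<\kappa$. By (7), the gain $O$ of a fast phase satisfies $E[e^{pO}\mid\text{past}]\le M$ for a constant $M\ge1$.

By Lemma 3 there is a constant $b$ such that, for large $\theta$, the length $\tau$ of a slow phase satisfies
$$E\big[\exp(-b\tau e^{-\kappa\theta})\mid\text{past}\big]\le 1/(2M).$$
If $m$ slow phases have ended by time $t$, at most $m+1$ fast phases have begun. Therefore
$$E_Qe^{p\ell(t)}\le\sum_{m\ge0}\exp(bte^{-\kappa\theta})\,M^{m+1}(2M)^{-m}=2M\exp(bte^{-\kappa\theta}).$$
At $t=2(j+1)\hat r/v$ this is at most $Ce^{C(j+1)}$, while $Q(S>2j\hat r/v)\le Ce^{-cj\hat r}$ by (F2). Apply Hölder's inequality with a slightly larger $p$ and sum over $j$. For large $r,\theta$ we get
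$$E_Qe^{p\ell(S)}\le C_p\qquad(0<p<\kappa). \tag{11}$$

When $k=2$ we must also control $R(T)$. On $\mathcal E$, let $s$ be the last zero of $R$ up to time $T$. Then
$$\ell(T)+R(T)=\ell(s)+Y(s,T),\qquad (X+\ell)(s)+X_1(s,T)=\hat r .$$
Round $s$ and $T-s$ down to integers $j$ and $u$, sum over their values, and use the Markov property at $j$. This gives
$$E_Q\big[e^{p(\ell(T)+R(T))};\mathcal E\big]\le C\Big(\sum_{u,i}E_ie^{pY(u)}\Big)\sup_aE_Q\Big[e^{p\ell(S)}\,\#\{j:|(X+\ell)(j)-a|\le C\}\Big].$$
The first factor is finite by (7). The count has an exponential tail, uniformly in $a$, because $\ell$ is nondecreasing and $X$ has positive mean rate. So the second factor is bounded, by (11) and Hölder's inequality.

Taking $\eta<p<\kappa$ shows that $\Gamma\mathbf 1_{\mathcal E}$ is uniformly integrable for either $k$.

*Step 2: the location of $T$.* For small $\varepsilon>0$ put $t_\pm=(1\pm\varepsilon)\hat r/v$. We claim that, with $Q$-probability tending to one,
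$$\mathcal E\text{ holds},\qquad t_-<T<t_+,\qquad r-V(t_-)\ge\varepsilon\hat r/2 . \tag{12}$$
For $k=1$ this follows from (F2) and the tightness of $\ell(t_+)$.

Let $k=2$. The function $\eta_1f_1-\eta_2f_2$ is nonconstant: a constant value would have to be $0$, since $\Lambda(\eta_1f_1)=\Lambda(\eta_2f_2)$, and state $i_1$ excludes this. Let $v'$ be the mean of $f_1$ under $Q^2$, and $v''$ the mean of $f_2$ under $Q^1$. Strict convexity of $\Lambda$ gives
$$\eta_1v'<\eta_2v_2,\qquad \eta_2v''<\eta_1v_1. \tag{13}$$

By (9),
$$r\ge(\eta_2/\eta_1)\hat r-C,\qquad \theta\le(1-\eta_2/\eta_1)\hat r+C .$$
So for small $\varepsilon$, (13) and (F2) show that, with probability tending to one, $X_1<r$ on $[0,t_-]$ and $Y(t_-)<-\theta$. On this event $\tau_1<t_-$, and $V=X_1<r$ up to time $\tau_1$.

After $\tau_1$ we have $R(t)\le\max_{s\le t}Y(s,t)$. This bound is tight at $t=t_-$. It is also $o(\hat r)$ in probability, uniformly on $[0,t_+]$. Thus (12) follows as for $k=1$.

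*Step 3: the limit under $Q$.* A fast phase lasts less than $\theta^2$ with probability tending to one. By (7), its gain equals the all-time maximum of the increment of $Y$ with probability tending to one.

Lemma 3 and the strong Markov property now describe the ends of the slow phases. On the time scale $e^{\kappa\theta}$ they converge to a Poisson process of rate $\lambda$. The gains that follow them converge to independent exponentials $O_1,O_2,\dots$ of rate $\kappa$. These limits are independent of each other and of $(I_0,O_0)$, where $O_0=\sup Y$ is the limiting gain of the opening fast phase when $k=2$.

Consequently, for fixed $b$, the interval $[t_-,t_++b]$ lies inside one slow phase outside probability $C\varepsilon+o(1)$. Apply (F3) if $k=1$, or Lemma 4 if $k=2$, from time $t_-$, and then let $\varepsilon\to0$. This gives
$$\big(I_0,\ n(T),\ \ell(T),\ I_T,\ \delta R(T)\big)\Rightarrow\Big(I_0,\ \delta+\Pi,\ \delta O_0+\sum_{j=1}^{\Pi}O_j,\ I_\infty,\ \delta R_\infty\Big).$$
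Here $\Pi$ is Poisson with mean $\xi_\infty(\kappa-\eta)/\kappa$, and $(I_\infty,\delta R_\infty)$ is independent of the other variables.

Since $Ee^{\eta O_1}=\kappa/(\kappa-\eta)$, Step 1 shows that the $Q$-expectation in (10) tends to
$$K_k\,\zeta^\delta\exp\big(\xi_\infty\eta/\kappa-\xi_\infty(1-\zeta)\big).$$
The constant $K_1$ was defined above, and
$$K_2=E\big[h_2(I_0)e^{\eta O_0}\big]\;E\big[e^{\eta R_\infty}/h_2(I_\infty)\big]\in(0,\infty).$$

We have also shown that a phase change in $[T,T+b]$ has vanishing $Q$-probability. By Step 1, its intersection with $\mathcal E$ has $\mathbb P$-probability $o(e^{-\eta\hat r})$. Using (6) and letting $b\to\infty$, we may replace $n(T)$ by $N$.

*Step 4: the event $T<\tau_1$ when $k=2$.* Here $V=X_1$ up to time $T$, so the event has probability at most $Ce^{-\eta_1r}$. This is negligible if $\eta_1r-\eta_2\hat r\to\infty$.

Otherwise, along a subsequence, $\theta=(\eta_1/\eta_2-1)r+O(1)$. Under $Q^1$, the functional $X_1$ first exceeds $r$ at time $r/v_1+o(r)$. Until $b$ units after that time, the largest rise of $Y_1$ is $(v''/v_1-1)^+r+o(r)$, which is less than $\theta$ by (13). So, with probability tending to one, no phase change has occurred by then. By (F1), (F3) and (6),
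$$\mathbb E[\zeta^N;T<\tau_1]\sim K_1e^{-\eta_1r}.$$

We have proved the following.

**Theorem 1.** Let $\eta_1\ne\eta_2$, and let $r,\theta\to\infty$ subject to (9). With the notation (8), for each $\zeta\in[0,1]$,
$$\mathbb E[\zeta^N;z>r]=\delta K_1e^{-\eta_1r}+K_ke^{-\eta\hat r}\Big(\zeta^\delta e^{\xi\eta/\kappa-\xi(1-\zeta)}+o(1)\Big).$$

*3.2.2. Evaluation when $\eta_1=\eta_2$.* Now $\kappa=\eta$, and Lemma 3 applies to both types of phase. In this case put
$$K_0=\left(\frac{\lambda_1\lambda_2\,\nu_1(h_2/h_1)\,\nu_2(h_1/h_2)}{v_1v_2}\right)^{1/2},\qquad \xi=K_0\,r\,e^{-\eta\theta/2}. \tag{14}$$
Let $\theta\to\infty$ with $\xi$ in a compact subset of $(0,\infty)$.

Let $Q$ be the law that follows $Q^k$ during phases of type $k$. By (4), the increment of $V$ over a completed type 1 phase is that of $X_1$. Over a completed type 2 phase it is that of $X_2$ plus $\theta$.

Define $F_k(i,a)$ as $e^{\eta a}$ times the $\mathbb P_i$-probability that $V$ gains more than $a$ during a phase of type $k$. Changing measure up to $\tau_m$ gives
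$$e^{\eta r}\,\mathbb P(\tau_m\le T<\tau_{m+1})=e^{\eta\theta\lfloor m/2\rfloor}E_Q\big[H_m\,F_k(I_{\tau_m},r-V(\tau_m));\ \tau_m\le T\big]. \tag{15}$$
Here $k$ is the type of phase $m$. The factor $H_m\le C^m$ is the product of the ratios $h(\text{initial state})/h(\text{final state})$ over the preceding phases, each with its own eigenvector.

*Step 1: the last phase.* By (F1), $F_1\le C$. By (F3) and Lemma 3,
$$F_1(i,a)\to h_1(i)\,\omega_1(1/h_1)\qquad\text{when }a\to\infty,\ a=O(r). \tag{16}$$
The limit is unchanged if the phase is required to continue for a fixed time $b$ after the crossing.

A gain of $a$ in a type 2 phase requires times $s\le t$ with $X_2(s)+X_1(s,t)=a$ and $Y_2(s,t)\le\theta$. Round $s$ and $t-s$ to integers $j$ and $u$. Change measure to $Q^2$ on $[0,j]$ and to $Q^1$ on $[j,j+u]$.

Under $Q^2$, the expected number of integers $j$ with $X_2(j)$ in an interval of fixed length is bounded. Summing first over $j$ therefore gives
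$$F_2\le C\sum_{u,i}Q^1_i\big(Y_2(u)\le\theta+C\big)\le C\theta,$$
because $Y_2$ has positive mean rate under $Q^1$.

*Step 2: domination.* Fix $b>0$ and consider a phase of type $k$ and length $\tau$. Split according to whether $\sup_t(v_kt/2-X_k(t))$ exceeds $\theta^2$. For large $\theta$, (F2) and Lemma 3 give
$$E^k_ie^{-bX_k(\tau)/r}\le2E^k_ie^{-bv_k\tau/(2r)}+Ce^{-c\theta^2}\le Cre^{-\eta\theta}/b,$$
with $C$ independent of $b$.

On $\{\tau_m\le T\}$, the increments $X_k(\tau)$ of the first $m$ phases sum to at most $r$. Hence
$$Q(\tau_m\le T)\le e^b\big(Cre^{-\eta\theta}/b\big)^m .$$
So (15) is at most $Ce^b(C\xi/b)^m$ for even $m$, and at most $\theta e^{-\eta\theta/2}$ times this for odd $m$. Choose $b$ large. The odd terms then have vanishing sum, and the even terms are dominated by a geometric series.

*Step 3: the even terms.* Fix $m=2n$. Write the lengths of the first $m$ phases as $rt_1,\dots,rt_m$, and their types as $k_1,\dots,k_m$.

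We have $\theta^2\ll r\ll e^{\eta\theta}$. By Lemma 3, the joint law of the pairs $(t_l,I_{\tau_l})$, divided by $(re^{-\eta\theta})^m$, therefore converges on bounded boxes to
$$\prod_l\lambda_{k_l}\,dt_l\otimes\nu_{k_l}.$$

By (F2), outside probability $Ce^{-cr}$, each of these phases satisfies $|X_k(t)-v_kt|\le\varepsilon(r+t)$ throughout, with time measured from its start. The exceptional probability is negligible even after multiplication by $e^{n\eta\theta}$.

Since $\theta=o(r)$, the event $\{\tau_m\le T\}$ is then squeezed between the simplices $\sum_lv_{k_l}t_l\le1\mp C\varepsilon$. On the smaller simplex (16) applies. As $\varepsilon\to0$, both volumes tend to $1/((2n)!\,(v_1v_2)^n)$.

Finally,
$$H_m\,h_1(I_{\tau_m})=h_1(I_0)\prod_{l\text{ odd}}\frac{h_2}{h_1}(I_{\tau_l})\prod_{l\text{ even}}\frac{h_1}{h_2}(I_{\tau_l}),$$
where $1\le l\le m$. Thus (15) equals $K_1\xi^{2n}/(2n)!+o(1)$. On this event $n(T)=n$. By the remark after (16), together with (6), we may replace $n(T)$ by $N$.

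**Theorem 2.** Let $\eta_1=\eta_2$, and let $\theta\to\infty$ with $\xi$ of (14) in a compact subset of $(0,\infty)$. For each $\zeta\in[0,1]$,
$$\mathbb E[\zeta^N;z>r]=K_1e^{-\eta r}\big(\cosh(\xi\sqrt\zeta)+o(1)\big).$$

### 3.3 Optimal Hedging Points

Define a pair $(r_L,\theta_L)$ and a law $\mathcal L$ as follows.

**(a)** If $\eta_1<\eta_2$, or if $\eta_1>\eta_2$ and $\beta>1$, use the notation (8) and set
$$\theta_L=\frac1\kappa\log\frac{K_0L}{\eta(\beta-\delta)},\qquad r_L=\frac{L+\log K_k}{\eta}+\frac{\beta-\delta}{\kappa}-\delta\theta_L .$$
Here $\mathcal L$ is the law of $\delta+\text{Poisson}(\beta-\delta)$.

**(b)** If $\eta_1=\eta_2$, use (14), let $\xi_*>0$ solve $\xi_*\tanh\xi_*=2\beta$, and set
$$\theta_L=\frac2\eta\log\frac{K_0L}{\eta\xi_*},\qquad r_L=\frac{L+\log(K_1\cosh\xi_*)}{\eta}.$$
Here $\mathcal L\{n\}=\xi_*^{2n}/((2n)!\cosh\xi_*)$ for $n\ge0$.

**(c)** If $\eta_1>\eta_2$ and $\beta<1$, set
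$$r_L=\frac{L+\log(K_1/(1-\beta))}{\eta_1},\qquad \theta_L=\frac{L+\log(K_2/\beta)}{\eta_2}-r_L .$$
Here $\mathcal L$ is Bernoulli$(\beta)$.

**(d)** If $\eta_1>\eta_2$ and $\beta=1$, we define only $\mathcal L$, the unit mass at $1$.

**Theorem 3.** Assume A1–A3, and fix $c_F,c_W>0$ and $\theta_1>\theta_c$. For large $c_D$ the cost $J$ has a global minimizer. For each such $c_D$, let $(r,\theta)$ be a global minimizer, or a local minimizer with $\theta\ge\theta_1$. As $c_D\to\infty$:

1. The law of $N$ given a stockout converges to $\mathcal L$, with all moments. In particular its mean tends to $c_W/c_F$.
2. In cases (a)–(c), $r=r_L+o(1)$ and $\theta=\theta_L+o(1)$. In case (d), $r+\theta=(L+\log K_2)/\eta+o(1)$.
3. $J(r,\theta)-\min J\to0$. In cases (a)–(c),
$$\min J/c_F=r_L+\beta\theta_L+\varphi_0-B(\infty)+o(1),$$
where $\varphi_0=1/\eta$ in (a) and (b), and $\varphi_0=(1-\beta)/\eta_1+\beta/\eta_2$ in (c).

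*Proof. Step 1: the cost near $(r_L,\theta_L)$.* In cases (a)–(c), evaluate at $(r_L+p,\theta_L+q)$ for fixed $p,q$. Theorems 1 and 2 show that $e^L$ times the stockout probability tends to
$$\begin{cases}e^{-\eta(p-g(q))}&\text{in (a) and (b)},\\[2pt] (1-\beta)e^{-\eta_1p}+\beta e^{-\eta_2(p+q)}&\text{in (c)},\end{cases} \tag{17}$$
where
$$g(q)=-\delta q+\frac{\beta-\delta}{\kappa}(e^{-\kappa q}-1)\ \text{ in (a)},\qquad g(q)=\frac1\eta\log\frac{\cosh(\xi_*e^{-\eta q/2})}{\cosh\xi_*}\ \text{ in (b)}.$$
In both cases $g$ is strictly convex, $g(0)=0$ and $g'(0)=-\beta$.

By (5) we may integrate the tail probabilities. Hence $\Phi_L(r_L+p,\theta_L+q)-r_L-\beta\theta_L$ converges to
$$\varphi(p,q)=\begin{cases}p+\beta q+\eta^{-1}e^{-\eta(p-g(q))}&\text{in (a) and (b)},\\[2pt] (1-\beta)\big(p+\eta_1^{-1}e^{-\eta_1p}\big)+\beta\big(p+q+\eta_2^{-1}e^{-\eta_2(p+q)}\big)&\text{in (c)}.\end{cases}$$
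The unique minimizer of $\varphi$ is $(0,0)$, with value $\varphi_0$.

By Lemma 1, $\Phi_L$ is jointly convex, so the convergence is locally uniform. Convexity then yields the following growth bound. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $L$,
$$\Phi_L(r_L+p,\theta_L+q)\ge\Phi_L(r_L,\theta_L)+c_\varepsilon|(p,q)|\qquad\text{whenever }|(p,q)|\ge\varepsilon. \tag{18}$$

Put $\Psi_L(\theta)=\min_r\{r+e^L\mathbb E(z-r)^+\}$. This function is convex and does not depend on $\beta$. We may apply the above with any $\beta'>1$ in place of $\beta$. It shows that the minimizers of $\Psi_L(\theta)+\beta'\theta$ tend to infinity, and that
$$\min_\theta\big(\Psi_L(\theta)+\beta'\theta\big)=L/\eta+\chi(\beta')\log L+O(1), \tag{19}$$
where $\chi(\beta')$ is $(\beta'-\delta)/\kappa$ or $2\beta'/\eta$. In either case $\chi(\beta')\to\infty$ as $\beta'\to\infty$.

*Step 2: small buffers are not optimal.* By (2) and (19) with $\beta'=\beta+1$,
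$$\inf J/c_F\le L/\eta+O(\log L).$$
By (19) with large $\beta'$, for every $M$ we eventually have
$$\Psi_L(\theta_0)\ge L/\eta+M\log L .$$

Let $\theta\le\theta_0$ with $\mathbb Ez<\infty$, and let $z_0$ be the shortfall at capacity $\theta_0$. Choose $a\ge0$ with $\mathbb P(z\ge a)\ge1/L\ge\mathbb P(z>a)$.

Wait until $V$ reaches a level just below $a$ (or start at once if $a=0$), and then wait one more time unit. The chain now has conditional law at least $c\pi$. By (3) and monotonicity in $\theta$,
$$\mathbb E(z-a-u)^+\ge(c/L)\,\mathbb E(z_0-C-u)^+\qquad(u\ge0).$$
Take $u=(r-a)^+$, and note that $\mathbb E(r-z)^+\ge(1-1/L)u$. With $e^{L'}=c(e^L-1)/L$ we obtain
$$J(r,\theta)/c_F\ge(1-1/L)\big(\Psi_{L'}(\theta_0)-C\big).$$
Since $L'=L-\log L+O(1)$ and $M$ is arbitrary, this exceeds $\inf J/c_F+1$ for large $L$.

On $\theta\ge\theta_0$ the cost is continuous and coercive. Thus global minimizers exist and have $\theta>\theta_0$. It remains to treat local minimizers with $\theta\ge\min\{\theta_0,\theta_1\}$.

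*Step 3: local minimizers.* The functions $\mathbb Ez$ and $\mathbb E\bar z$ are finite, nonnegative, convex and nonincreasing on $(\theta_c,\infty)$. So $B(\infty)$ exists. Moreover, $B$ has a local Lipschitz constant $b(\theta)$ that is bounded on the range under consideration and tends to $0$ as $\theta\to\infty$.

At a local minimizer, (2) gives
$$\Phi_L(r',\theta')+b(\theta)|\theta'-\theta|\ge\Phi_L(r,\theta) \tag{20}$$
for nearby $(r',\theta')$. By convexity, (20) holds for all $(r',\theta')$.

Thus the slopes of $\Psi_L$ to the right of $\theta$ are at least $-\beta-b(\theta)$. Fix $\beta'>1+\beta+\sup b$. Then $\theta$ is at least as large as every minimizer of $\Psi_L(\theta')+\beta'\theta'$. Hence $\theta\to\infty$ and $b(\theta)\to0$.

In cases (a)–(c), (18) and (20) now force $(r-r_L,\theta-\theta_L)\to0$. This proves claims 2 and 3 in those cases, and Theorems 1 and 2 give the limit law $\mathcal L$.

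In case (d), the same slope comparison eventually places $\theta$ between the minimizers for any fixed $\beta'>1$ and any fixed $\beta''<1$. Letting $\beta'\downarrow1$ in (a) and $\beta''\uparrow1$ in (c) gives
$$\theta-\kappa^{-1}\log L\to\infty,\qquad L/\eta_2-L/\eta_1-\theta\to\infty .$$
So Theorem 1 applies at the level $(L+\log K_2)/\eta-\theta+p$, with $\xi\to0$ and a negligible first term. At that level, $e^L$ times the stockout probability tends to $e^{-\eta p}$.

The right derivative of $\Phi_L$ in $r$ is $1-e^L\mathbb P(z>r)$, so optimality forces $p\to0$. Hence $N\to1$ in conditional probability. By (5),
$$J/c_F=(L+\log K_2+1)/\eta-B(\infty)+o(1)$$
at all the minimizers considered. This settles case (d).

*Step 4: moments.* Let $z_-$ be the shortfall at capacity $\theta-1$. Convexity gives $z_-\ge z+N$. By (5) and Theorems 1 and 2,
$$\mathbb P(N\ge m,\ z>r)\le\mathbb P(z_->r+m)\le Ce^{-\alpha m}\,\mathbb P(z_->r)\le C'e^{-\alpha m}\,\mathbb P(z>r).$$
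So all conditional moments converge. Each law $\mathcal L$ has mean $\beta$. ∎

### 3.4 A Second Critical Fractile

Let $\mathcal N$ be the event that $M1$ has lost no production to starvation since $F$ was last full. Define
$$\varpi=\begin{cases}e^{-\beta}&\text{if }\eta_1<\eta_2,\\ 1/\cosh\xi_*&\text{if }\eta_1=\eta_2,\\ 1-\beta&\text{if }\eta_1>\eta_2\text{ and }\beta<1.\end{cases}$$

**Theorem 4.** Assume A1–A3 and one of these three cases, and let $c_D\to\infty$. Hedging points with $\theta_W>\theta_c$ lie within $o(1)$ of the optimal ones if and only if
$$\mathbb P(x<0)\sim\frac{c_F}{c_F+c_D}\qquad\text{and}\qquad\mathbb P(\mathcal N\mid x<0)\to\varpi .$$
Their cost is then $\min J+o(1)$.

*Proof.* By Lemma 1, $\mathcal N=\{N=0\}$. Necessity follows from Theorems 1–3, and the statement about cost follows from Step 1 of the preceding proof.

For sufficiency, let $p(q)$ be the value of $p$ at which (17) equals $1$. At $(r_L+p(q),\theta_L+q)$, the quantity $e^L\mathbb P(N=0,z>r)$ tends to a limit $\varpi(q)$. In the three cases this limit is, respectively,
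$$\exp(-\beta e^{-\kappa q}),\qquad 1/\cosh(\xi_*e^{-\eta q/2}),\qquad (1-\beta)e^{-\eta_1p(q)} .$$
It is strictly increasing in $q$, and $\varpi(0)=\varpi$.

Suppose that $\theta\ge\theta_L+q$ along a subsequence, for some $q>0$. Since $z$ is nonincreasing in $\theta$, the first condition forces $r\le r_L+p(q)+o(1)$. The event
$$\{N=0,\ z>r\}=\{z=\sup X_1>r\}$$
grows with $\theta$ and shrinks with $r$. Therefore
$$\liminf e^L\,\mathbb P(N=0,z>r)\ge\varpi(q)>\varpi,$$
which contradicts the two conditions.

Reversing the inequalities excludes $\theta\le\theta_L-q$. Thus $\theta-\theta_L\to0$, and then (17) and the first condition give $r-r_L\to0$. ∎

Once the case is known, the two targets depend only on the costs, and both probabilities are fractions of time that can be read from the buffer contents.
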